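# THE DILATIONS FOR WHICH THE DIFFERENCE OF TWO CLOSED CONVEX SETS IS CLOSED, AND QUASI-REFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

For bounded closed convex sets $A$ and $B$ in a separable non-reflexive real Banach space, consider the set of all $\lambda>0$ such that $A-\lambda B$ is not closed. The sets arising in this way are shown to be exactly the analytic subsets of $(0,\infty)$ if the space is quasi-reflexive, and exactly the $\mathbf\Sigma^1_2$ subsets otherwise. By contrast, if $A$ is finite dimensional, the closedness of $A-\lambda B$ does not depend on $\lambda$, even for unbounded closed convex sets.

**Keywords** Asymptotic cone, Closedness, Quasi-reflexive space, Analytic set

**2020 MR Subject Classification** 46B10, 52A07, 03E15

## §1. Introduction

This paper measures how badly the closedness of the difference of two closed convex sets can fail when neither set is finite dimensional. All Banach spaces are real and all convex sets under study are non-empty. We write $\mathrm{ca}A$ for the asymptotic cone of $A$, $\mathrm{bar}A$ for the cone of continuous linear functionals bounded above on $A$, and $\mathrm{cl}$ for the norm closure. Our starting point is the work of Beaulieu and Zhou [3], who consider the following conditions on two closed convex subsets of a Banach space $E$:

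$$\dim\operatorname{span}A<\infty, \tag{1.1}$$

$$\mathrm{ca}A\cap\mathrm{ca}B\ \text{ is a linear subspace}, \tag{1.2}$$

$$\mathrm{bar}A+\mathrm{bar}B\ \text{ is a norm closed subspace of }E'. \tag{1.3}$$

They prove that $A-B$ is closed if (1.1) holds together with (1.2) or (1.3). These conditions do not change when $B$ is dilated, so they actually imply the emptiness of

$$\Lambda(A,B)=\{\lambda>0;\ A-\lambda B\text{ is not closed}\}.$$

Bounded sets always satisfy (1.2) and (1.3). For them $\Lambda(A,B)$ is empty when $E$ is reflexive, while every non-reflexive space contains a bounded pair with $1\in\Lambda(A,B)$ (see [3, 9]). We determine all the sets that occur in a separable space.

Recall that $E$ is *quasi-reflexive* if $\dim E''/E<\infty$. A subset of $(0,\infty)$ is *analytic* if it is the projection of a $G_\delta$ subset of $(0,\infty)\times[0,1]$. It belongs to the strictly larger class $\mathbf\Sigma^1_2$ if it is the projection of a coanalytic subset. The facts we use about these classes are in [8].

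**Theorem 1.1.** *Let $E$ be a separable non-reflexive Banach space and let $\Gamma\subset(0,\infty)$. The following are equivalent.*

(a) *$\Gamma=\Lambda(A,B)$ for some closed convex sets $A,B\subset E$.*

(b) *$\Gamma=\Lambda(A,B)$ for some bounded closed convex sets $A,B\subset E$.*

(c) *Either $E$ is quasi-reflexive and $\Gamma$ is analytic, or $E$ is not quasi-reflexive and $\Gamma$ is $\mathbf\Sigma^1_2$.*

*The implication* (c)$\Rightarrow$(b) *holds without separability.*

For instance, every non-reflexive space contains bounded closed convex sets such that $A-\lambda B$ is closed precisely for rational $\lambda$. The restriction in the quasi-reflexive case arises because closedness for one value of $\lambda$ constrains all the others.

**Proposition 1.1.** *Let $A$ and $B$ be closed convex subsets of a quasi-reflexive Banach space $E$. If $A-B$ is closed, then $\{(x,\lambda);\ x\in A-\lambda B\}$ is an $F_{\sigma\delta}$ subset of $E\times(0,\infty)$.*

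Our examples give a converse, so we obtain a characterization valid in all Banach spaces.

**Corollary 1.1.** *A Banach space is quasi-reflexive if and only if $A-2B$ is a Borel set for all bounded closed convex subsets $A,B$ such that $A-B$ is closed.*

The next statement describes the role of (1.1) and covers reflexive spaces as well.

**Theorem 1.2.** *Let $E$ be a Banach space.*

(i) *If $A,B\subset E$ are closed and convex and* (1.1) *holds, then $\Lambda(A,B)$ is empty or equal to $(0,\infty)$.*

(ii) *If $\dim E=\infty$, every analytic set $\Gamma\subset(0,\infty)$ equals $\Lambda(A,B)$ for a pair of closed convex sets with $\mathrm{ca}A=\mathrm{ca}B=\{0\}$, and also for a pair of closed convex sets with $A$ locally compact.*

Taking $\Gamma=\{2\}$, we see that in infinite dimension no condition invariant under dilations of $B$ can be both necessary and sufficient for the closedness of $A-B$. In a non-reflexive space this is so even for bounded sets. Moreover, $\Lambda(A,B)$ is always Lebesgue measurable in a separable quasi-reflexive space, whereas the same assertion for $c_0$ or $\ell_1$ is independent of ZFC. Indeed, it is equivalent to the measurability of all $\mathbf\Sigma^1_2$ sets, for which see [6, Chapters 25 and 26].

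The earlier criteria are invariant under dilations. Dieudonné's theorem [5], in the form given in [16], allows local compactness of $A$ in place of (1.1) when (1.2) holds. In reflexive spaces, (1.3) alone is sufficient by Attouch and Brezis [2], and Adly, Ernst and Théra [1] obtained a converse to Dieudonné's theorem. To our knowledge, the possible sets $\Lambda(A,B)$ have not been described before.

Non-Borel sets were drawn from non-reflexivity by Kaufman [7], for norm attaining functionals. Our use of the basic sequences of Singer, Pełczyński, Davis and Johnson follows Ostrovskii's work on weak* derived sets [10, 11]. In that theory quasi-reflexivity is the dividing line for subspaces, but reflexivity is the dividing line for convex sets.

## §2. Proof of Proposition 1.1

In all the proofs we change $B$ into $-B$ and work with the sums $A+\lambda B$. For a convex set $C\subset E$, let $\hat C$ be its weak* closure in $E''$. By Mazur's theorem, $\hat C\cap E=\mathrm{cl}\,C$.

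**Lemma 2.1.** *Let $A,B$ be convex subsets of a Banach space $E$, not necessarily closed, such that $A+B$ is closed. Let $\lambda>0$ and $D=A+\lambda B$.*

(i) *If $y\in D$, $x\in\mathrm{cl}\,D$ and $0<\theta\le1$, then $\theta y+(1-\theta)x\in D$.*

(ii) *Suppose that $x\in E$ can be written as $x=\alpha+\lambda\beta=\alpha'+\lambda\beta'$, where $\alpha,\alpha'\in\hat A$, $\beta,\beta'\in\hat B$ and $\alpha+\beta'\in E$. Then $x\in D$. In particular,*

$$\mathrm{cl}\,A+\lambda\,\mathrm{cl}\,B=A+\lambda B. \tag{2.1}$$

**Proof.** (i) We may assume $\lambda\ne1$. Write $y=a+\lambda b$ with $a\in A$, $b\in B$, and put $\varepsilon=\min(\lambda,1/\lambda)$. If $\lambda>1$, then

$$\varepsilon x+(1-\varepsilon)a\in\mathrm{cl}(A+B)=A+B,$$

and we add $(1-\varepsilon)\lambda b=(\lambda-1)b$. If $\lambda<1$, then

$$\varepsilon x+(1-\varepsilon)\lambda b\in\mathrm{cl}(\lambda A+\lambda B)=\lambda A+\lambda B,$$

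and we add $(1-\lambda)a$. In both cases convexity gives $\varepsilon x+(1-\varepsilon)y\in D$. By iteration, $x+(1-\varepsilon)^k(y-x)\in D$ for every $k\ge0$. Since $D$ is convex, (i) follows.

(ii) The point $\alpha+\beta'$ lies in $E$ and in the weak* closure of $A+B$. Hence $\alpha+\beta'=a+b$ with $a\in A$, $b\in B$. Put $\eta=\frac12\min(1,\lambda)$. Averaging the two decompositions of $x$ and replacing $\eta(\alpha+\beta')$ by $\eta(a+b)$, we get

$$x=\Big[\eta a+\Big(\frac12-\eta\Big)\alpha+\frac12\alpha'\Big]+\lambda\Big[\frac\eta\lambda b+\frac12\beta+\Big(\frac12-\frac\eta\lambda\Big)\beta'\Big].$$

Both brackets are convex combinations. So, with $\theta=\min(\eta,\eta/\lambda)$,

$$x=\theta(a+\lambda b)+(1-\theta)x',\qquad x'\in\hat A+\lambda\hat B\subset\hat D.$$

This equality forces $x'\in E$. Thus $x'\in\mathrm{cl}\,D$, and $x\in D$ by (i). For (2.1), take $\alpha=\alpha'\in\mathrm{cl}\,A$ and $\beta=\beta'\in\mathrm{cl}\,B$. ∎

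**Proof of Proposition 1.1.** Let $q:E''\to E''/E$ be the quotient map. For $x\in E$ and $\lambda>0$, consider the convex, possibly empty, set

$$R(x,\lambda)=\{\alpha\in\hat A;\ (x-\alpha)/\lambda\in\hat B\}.$$

We claim that

$$x\in A+\lambda B\iff 0\in\mathrm{cl}\,q(R(x,\lambda)). \tag{2.2}$$

The implication from left to right is clear. Conversely, suppose that $0$ is in the closure of $Q=q(R(x,\lambda))$. As $Q$ is a non-empty finite dimensional convex set, it has a relative interior point $v$, and $\tau v\in Q$ for $0<\tau\le1$ (see [13, Theorems 6.1 and 6.2]). Take $\tau=\min(1,\lambda)$ and choose $\alpha,\alpha'\in R(x,\lambda)$ with

$$q(\alpha)=\tau v/\lambda,\qquad q(\alpha')=\tau v.$$

Put $\beta=(x-\alpha)/\lambda$ and $\beta'=(x-\alpha')/\lambda$. Then $q(\alpha+\beta')=0$, so Lemma 2.1(ii) gives $x\in A+\lambda B$. The claim is proved.

Choose weakly compact sets $K_j\subset E$, $j\ge1$, with dense union. If $E$ is separable, singletons will do. In general they exist by Valdivia's theorem [15]: a Banach space with $E''/E$ separable is the direct sum of a reflexive space and a separable space. Let $U$ be the closed unit ball of $E''$ and put

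$$F_{j,k}=\{(x,\lambda);\ R(x,\lambda)\cap(K_j+k^{-1}U)\ne\emptyset\}.$$

The set $\hat A\cap(K_j+k^{-1}U)$ is weak* compact and $\hat B$ is weak* closed. Hence $F_{j,k}$ is closed in $E\times(0,\infty)$. By (2.2),

$$\{(x,\lambda);\ x\in A+\lambda B\}=\bigcap_k\bigcup_jF_{j,k},$$

which is an $F_{\sigma\delta}$ set. ∎

## §3. Proof of Theorem 1.1

The implication (b)$\Rightarrow$(a) is trivial. For (a)$\Rightarrow$(c), let $E$ be any separable Banach space and put

$$\mathcal C=\{(x,\lambda);\ x\in\mathrm{cl}(A+\lambda B)\},\qquad \mathcal D=\{(x,\lambda);\ x\in A+\lambda B\}.$$

The function $\mathrm{dist}(x,A+\lambda B)$ is an infimum of continuous functions of $(x,\lambda)$, so its zero set $\mathcal C$ is a $G_\delta$. The set $\mathcal D$ is analytic, being a continuous image of $A\times B\times(0,\infty)$. Now $\Gamma$ is the projection of $\mathcal C\setminus\mathcal D$, so it is $\mathbf\Sigma^1_2$.

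Suppose that $E$ is quasi-reflexive. Either $\Gamma=(0,\infty)$, or $A+\lambda_0B$ is closed for some $\lambda_0>0$. In the second case Proposition 1.1, applied to $A$ and $\lambda_0B$, shows that $\mathcal D$ is Borel. In both cases $\Gamma$ is analytic.

To prove (c)$\Rightarrow$(b), we shall obtain $A$ and $B$ from two parallel sections of one convex set. Let $K$ be a compact metrizable space and $N$ a Borel subset of $K$. Denote by $M(K)=C(K)'$ the space of signed measures, and by $M(N)$ the subspace of those with $|\mu|(K\setminus N)=0$. Assume that we are given clopen sets $U_i\subset K$, $i\ge1$, such that

$$\text{no finite family of the }U_i\text{ covers }N. \tag{3.1}$$

Assume also that $J$ is a bounded linear operator from $M(N)$ to a Banach space $Z$ such that, for every sequence $(\rho_k)$ in $M(N)$,

$$\rho_k\to\rho\ \text{ weak* in }M(K),\quad \|J\rho_k-u\|\to0\quad\Longrightarrow\quad\rho\in M(N),\ \ u=J\rho. \tag{3.2}$$

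Let $S^2$ be the unit sphere of the Euclidean space $\mathbb R^3$, and let $\ell(y)$ be the first coordinate of $y\in\mathbb R^3$. Given closed sets $P_i\subset S^2$, define

$$G=\{p\in S^2;\ \text{there is }\omega\in N\text{ such that }p\in P_i\text{ whenever }\omega\in U_i\}. \tag{3.3}$$

**Proposition 3.1.** *Under these assumptions there are bounded closed convex sets $A,B\subset\mathbb R^3\times Z$ such that, for $0<t<1$, the set $C_t=(1-t)A+tB$ satisfies*

$$(\mathrm{cl}\,C_t)\setminus C_t=\{(p,0);\ p\in S^2\setminus G,\ \ell(p)=2t-1\}. \tag{3.4}$$

**Proof.** *Step 1: the sets.* For $p\in S^2$ put

$$c_i(p)=\frac1{6i}\min\{1,\mathrm{dist}(p,P_i)\}^2, \tag{3.5}$$

with $\mathrm{dist}(p,\emptyset)=\infty$. On $\mathbb R^3\times M(K)$ define

$$f(y,\mu)=\ell(y)+\mu(K),$$

$$g(y,\mu)=\max\Big\{\|\mu\|-2,\ \sup_{i\ge1,\ p\in S^2}\big(c_i(p)|\mu|(U_i)+\langle p,y\rangle-1\big)\Big\}.$$

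The function $g$ is convex, weak* lower semi-continuous, and 1-Lipschitz for the norm $|y|+\|\mu\|$. Set

$$L_\pm=\Big\{(y,\mu);\ |y|\le1,\ g(y,\mu)\le\sqrt{1-|y|^2},\ f(y,\mu)=\pm1\Big\}.$$

On these sets $\|\mu\|\le3$. They are convex, and they are compact and metrizable in the weak* topology. Let

$$A=\{(y,J\mu);\ (y,\mu)\in L_-,\ \mu\in M(N)\},\qquad B=\{(y,J\mu);\ (y,\mu)\in L_+,\ \mu\in M(N)\}.$$

These sets are bounded and convex. They are closed by (3.2) and the sequential compactness of $L_\pm$.

*Step 2: free points.* For $|y|\le1$, call a point $\omega\in N$ *free at $y$* if

$$3c_i(p)\le1-\langle p,y\rangle\quad\text{for all }p\in S^2 \tag{3.6}$$

whenever $\omega\in U_i$.

If $|y|<1$, then (3.6) holds for all large $i$, because $3c_i\le1/(2i)$. By (3.1), any two points of the open unit ball therefore have a common free point. If $y\in P_i$, then (3.6) holds for this $i$, because

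$$3c_i(p)\le\tfrac12|p-y|^2=1-\langle p,y\rangle.$$

Hence every $y\in G$ has a free point too.

If $\omega$ is free at $y$, the definitions give

$$\big(y,(\pm1-\ell(y))\delta_\omega\big)\in L_\pm. \tag{3.7}$$

In particular $A$ and $B$ are non-empty.

For $\omega\in N$, the formula $\pi_\omega\mu=\mu|_N+\mu(K\setminus N)\delta_\omega$ defines a linear projection of $M(K)$ onto $M(N)$. It preserves $\mu(K)$ and does not increase the norm. If $\omega$ is free at $y$, then

$$(y,\mu)\in L_\pm\quad\Longrightarrow\quad(y,\pi_\omega\mu)\in L_\pm. \tag{3.8}$$

Indeed, when $\omega\notin U_i$ we have $|\pi_\omega\mu|(U_i)\le|\mu|(U_i)$. When $\omega\in U_i$ we use $\|\pi_\omega\mu\|\le3$ and (3.6).

On the other hand,

$$p\in S^2\setminus G,\quad(p,\mu)\in L_\pm\quad\Longrightarrow\quad|\mu|(N)=0. \tag{3.9}$$

To see this, note that $g(p,\mu)\le0$ gives $c_i(p)|\mu|(U_i)=0$ for every $i$. So $|\mu|(U_i)=0$ whenever $p\notin P_i$, and these sets $U_i$ cover $N$ by (3.3).

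*Step 3: the inclusion $\subset$ in* (3.4). Let $x\in\mathrm{cl}\,C_t$. By the compactness of $L_\pm$ and (3.2), there are $\alpha=(y,\mu)\in L_-$ and $\beta=(y',\nu)\in L_+$ such that

$$\rho=(1-t)\mu+t\nu\in M(N),\qquad x=\big((1-t)y+ty',\,J\rho\big). \tag{3.10}$$

Suppose first that $y$ and $y'$ both lie in the open ball, or that $y=y'\in G$. They then have a common free point $\omega$. Since

$$\rho=\pi_\omega\rho=(1-t)\pi_\omega\mu+t\pi_\omega\nu,$$

it follows from (3.8) that $x\in C_t$.

Suppose next that $y\ne y'$ and $|y|=1$, so that $\langle y,y'\rangle<1$. Choose $y''$ in the open ball with $\kappa=\langle y,y''-y'\rangle>0$. By (3.7) there is $\gamma\in L_+$ with first component $y''$. For $0<\tau<1$ put

$$\alpha_\tau=\alpha-\tau t(\gamma-\beta),\qquad\beta_\tau=\beta+\tau(1-t)(\gamma-\beta).$$

Then $(1-t)\alpha_\tau+t\beta_\tau=(1-t)\alpha+t\beta$. By convexity, $\beta_\tau$ belongs to $L_+$, and its first component lies in the open ball. If $y_\tau$ is the first component of $\alpha_\tau$, we have

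$$f(\alpha_\tau)=-1,\qquad1-|y_\tau|^2=2t\kappa\tau+O(\tau^2),\qquad g(\alpha_\tau)\le\tau\|\gamma-\beta\|,$$

the last because $g(\alpha)\le0$. As $\tau=o(\sqrt\tau)$, we get $|y_\tau|<1$ and $\alpha_\tau\in L_-$ for small $\tau$. The first case now applies, and $x\in C_t$. If $y\neq y'$ and $|y'|=1$, we exchange the roles of $L_-$ and $L_+$, and of $t$ and $1-t$.

The only remaining case is $y=y'=p\in S^2\setminus G$. Here (3.9) and (3.10) give $\rho=0$. Thus $x=(p,0)$, and

$$\ell(p)=f(p,\rho)=(1-t)f(\alpha)+tf(\beta)=2t-1.$$

*Step 4: the inclusion $\supset$ in* (3.4). Let $p\in S^2\setminus G$ with $\ell(p)=2t-1$. Since $|2t-1|<1$, the point $p$ is a limit of points $y$ of the open ball with $\ell(y)=2t-1$. For such a $y$, combining the two points (3.7) gives

$$(1-t)(y,-2t\delta_\omega)+t\big(y,(2-2t)\delta_\omega\big)=(y,0).$$

Hence $(p,0)\in\mathrm{cl}\,C_t$.

Suppose that $(p,0)\in C_t$. As $p$ is an extreme point of the ball, $L_-$ then contains a point $(p,\mu)$ with $\mu\in M(N)$. By (3.9), $\mu=0$. Therefore $\ell(p)=-1$, a contradiction. ∎

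To construct $J$ we use two known results.

* (Singer [14], Pełczyński [12].) Every non-reflexive Banach space contains a basic sequence $(x_n)$ with $\inf_n\|x_n\|>0$ and $\sup_m\|\sum_{n\le m}x_n\|<\infty$.
* (Davis and Johnson [4]; see also [10].) Every Banach space that is not quasi-reflexive contains a basic sequence, bounded away from $0$, which splits into infinitely many infinite subsequences $(x_{j,n})_{n\ge1}$ with $\sup_{j,m}\|\sum_{n\le m}x_{j,n}\|<\infty$.

**Proposition 3.2.** *Let $X$ be a Banach space and $G\subset S^2$. Suppose that either*

(i) *$X$ is not reflexive and $G$ is an $F_\sigma$ set, or*

(ii) *$X$ is not quasi-reflexive and $G$ is analytic.*

*Then there are $K$, $N$, $(U_i)$, $(P_i)$, a closed subspace $Z$ of $X$ and an operator $J$ for which* (3.1), (3.2) *and* (3.3) *hold.*

**Proof.** We use sequences of positive integers. In case (i), let $I$ consist of the empty sequence alone, and let $N$ be the set of sequences of length one. In case (ii), let $I$ be the set of all finite sequences, and let $N$ be the set of all infinite ones. Put $K=I\cup N$.

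For a finite sequence $s\in K$, let $U_s$ be the set of elements of $K$ that extend $s$, including $s$ itself. The map $\omega\mapsto(1_{U_s}(\omega))_s$ is injective. Its range consists of the indicators of the non-empty chains that are closed under taking initial segments, so it is closed in a countable power of $\{0,1\}$. This makes $K$ a compact metrizable space in which every $U_s$ is clopen.

Let $(U_i)$ enumerate the sets $U_s$ with $s$ non-empty. The first term of a sequence can take infinitely many values, so (3.1) holds. With the closed sets indexed in the same way, the right side of (3.3) is

$$\bigcup_nP_{(n)}\quad\text{in case (i)},\qquad\bigcup_{\omega\in N}\bigcap_{k\ge1}P_{\omega|k}\quad\text{in case (ii)}.$$

The second expression is the Souslin operation, which produces every analytic set from closed sets. In both cases we can therefore arrange (3.3).

By the results quoted above, $X$ contains a basic sequence, bounded away from $0$ and indexed as $(x_{s,n})_{s\in I,\,n\ge1}$, for which the vectors $z_{s,m}=\sum_{n\le m}x_{s,n}$ are uniformly bounded. Let $Z$ be its closed linear span and let $x^*_{s,n}\in Z'$ be the coordinate functionals. Choose $\varepsilon_s>0$ with $\sum_{s\in I}\varepsilon_s<\infty$. Writing $sm$ for the sequence $s$ followed by $m$, define

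$$J\rho=\sum_{s\in I}\varepsilon_s\sum_{m\ge1}\rho(U_{sm})z_{s,m},\qquad\rho\in M(N).$$

This operator is bounded because $\sum_m|\rho(U_{sm})|\le\|\rho\|$.

For $s\in I$, the sets $V_{s,n}=U_s\setminus\bigcup_{m<n}U_{sm}$ are clopen and decrease to $\{s\}$. For $\rho\in M(N)$ we have

$$x^*_{s,n}(J\rho)=\varepsilon_s\sum_{m\ge n}\rho(U_{sm})=\varepsilon_s\rho(V_{s,n}). \tag{3.11}$$

Now let $\rho_k\in M(N)$ converge weak* to $\rho\in M(K)$, and let $J\rho_k\to u$. Passing to the limit in (3.11), we get

$$x^*_{s,n}(u)=\varepsilon_s\rho(V_{s,n}).$$

As $n\to\infty$, the left side tends to $0$, since the basis is bounded away from $0$. The right side tends to $\varepsilon_s\rho(\{s\})$. Thus $\rho$ has no atom in the countable set $I=K\setminus N$, which means that $\rho\in M(N)$. By (3.11), $u$ and $J\rho$ have the same coordinates. Hence (3.2) holds. ∎

**Proof of Theorem 1.1 completed.** Let $E$ be non-reflexive, separable or not, and assume (c). Then $\Gamma$ is the projection of a set $W\subset(0,\infty)\times[0,1]$, which we take to be a $G_\delta$ if $E$ is quasi-reflexive and coanalytic otherwise. The map

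$$\varphi(\lambda,r)=\frac1{\lambda+1}\big(\lambda-1,\ 2\sqrt\lambda\cos r,\ 2\sqrt\lambda\sin r\big)$$

is a homeomorphism of $(0,\infty)\times[0,1]$ onto a $G_\delta$ subset of $S^2$. So $G=S^2\setminus\varphi(W)$ is an $F_\sigma$ in the first case and analytic in the second.

Write $E=\mathbb R^3\oplus X$ with $X$ closed. Since $X''/X$ is isomorphic to $E''/E$, Proposition 3.2 applies to $X$ and $G$. Proposition 3.1 then provides bounded closed convex sets $A,B\subset E$. For $t=\lambda/(1+\lambda)$ we have $A+\lambda B=(1+\lambda)C_t$ and $2t-1=(\lambda-1)/(\lambda+1)$. Consequently (3.4) becomes

$$\mathrm{cl}(A+\lambda B)\setminus(A+\lambda B)=\big\{\big((1+\lambda)\varphi(\lambda,r),0\big);\ (\lambda,r)\in W\big\}. \tag{3.12}$$

This set is non-empty exactly when $\lambda\in\Gamma$. ∎

**Proof of Corollary 1.1.** One direction follows from Proposition 1.1. If $E$ is not quasi-reflexive, apply the construction above to $W=\{2\}\times W_0$, where $W_0\subset[0,1]$ is coanalytic and not Borel. By (3.12), $A+\lambda B$ is closed for every $\lambda\ne2$, while $A+2B$ is not Borel. ∎

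## §4. Proof of Theorem 1.2

**Proof of (i).** After rescaling $B$, it is enough to show that $A+\lambda B$ is closed whenever $A+B$ is. We prove this for convex sets that need not be closed, in all Banach spaces, by induction on the dimension of $F=\operatorname{span}A$.

Let $x=\lim(a_k+\lambda b_k)$ with $a_k\in A$ and $b_k\in B$. If $(a_k)$ has a bounded subsequence, as it does when $F=\{0\}$, then $x\in\mathrm{cl}\,A+\lambda\,\mathrm{cl}\,B$. In that case (2.1) gives $x\in A+\lambda B$.

Otherwise we may assume that $\|a_k\|\to\infty$ and that $a_k/\|a_k\|$ tends to a unit vector $u\in F$. Then $b_k/\|a_k\|\to-u/\lambda$, so $u\in\mathrm{ca}(\mathrm{cl}\,A)$ and $-u\in\mathrm{ca}(\mathrm{cl}\,B)$. By (2.1), for every $\tau>0$,

$$A+\tau B+\mathbb Ru\subset\mathrm{cl}\,A+\tau\,\mathrm{cl}\,B=A+\tau B.$$

Let $\pi:E\to E/\mathbb Ru$ be the quotient map. The inclusion shows that $A+\tau B=\pi^{-1}(\pi A+\tau\pi B)$. Hence $A+\tau B$ is closed if and only if $\pi A+\tau\pi B$ is closed. Since $\dim\pi F<\dim F$, the induction hypothesis applies to $\pi A$ and $\pi B$, and $A+\lambda B$ is closed. ∎

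**Proof of (ii).** Associate an $F_\sigma$ set $G\subset S^2$ with $\Gamma$ as in §3. Write $G=\bigcup_nP_n$ with $P_n$ closed and increasing, and define $c_n$ by (3.5). As in §3, it is enough to obtain (3.4).

By Mazur's theorem on basic sequences, $E$ has a closed subspace $\mathbb R^3\oplus Z\oplus\mathbb R$ in which $Z$ has a basis $(z_n)$. We scale it so that $\|z_n\|=2^n$. The coordinates of $v\in Z$ satisfy $|v_n|\le C2^{-n}\|v\|$ for a constant $C$, so

$$f(y,v)=\ell(y)+\sum_nv_n$$

is continuous on $\mathbb R^3\times Z$. Put

$$L=\{(y,v);\ |y|\le1,\ |v_n|\le3\text{ and }c_n(p)|v_n|\le1-\langle p,y\rangle\text{ for all }n\ge1,\ p\in S^2\},$$

$$A=L\cap\{f=-1\},\qquad B=L\cap\{f=1\}.$$

These sets are closed and convex. They contain no half-line, because every coordinate is bounded on $L$. Let $A_0$ be the set of $(y,v)\in A$ with $v$ finitely supported.

Fix $0<t<1$. The set $C_t=(1-t)A+tB$ lies in the closed set $H_t=L\cap\{f=2t-1\}$. We claim that

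$$(y,u)\in H_t,\quad y\notin S^2\setminus G\quad\Longrightarrow\quad(y,u)\in(1-t)A_0+tB. \tag{4.1}$$

For such a $y$, the estimates of Step 2 in §3 show that (3.6) holds for all large indices. Define

$$a_m=-1-\ell(y)-\sum_{n<m}u_n,\qquad v=\sum_{n<m}u_nz_n+a_mz_m,\qquad w=\frac{u-(1-t)v}t.$$

Then $f(y,v)=-1$, $f(y,w)=1$, and $v_n=w_n=u_n$ for $n<m$. As $m\to\infty$,

$$v_m\to-2t,\qquad w_m\to2(1-t),\qquad\sup_{n>m}|w_n|=\frac1t\sup_{n>m}|u_n|\to0.$$

For large $m$, all coordinates of $v$ and $w$ of index at least $m$ thus have modulus at most $3$. By (3.6), $(y,v)\in A_0$ and $(y,w)\in B$, which proves (4.1). In particular $(y,0)\in C_t$ whenever $|y|<1$ and $\ell(y)=2t-1$, so $A_0$ and $B$ are non-empty.

If $p\in S^2\setminus G$ and $(p,v)\in L$, then $v=0$, since $c_n(p)>0$ for all $n$. So the points of $H_t$ not covered by (4.1) are the points $(p,0)$ with $p\in S^2\setminus G$ and $\ell(p)=2t-1$. As in Step 4 of §3, they belong to $\mathrm{cl}\,C_t$ but not to $C_t$. This gives (3.4), and with it the first pair. It also shows that

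$$C_t=(1-t)A_0+tB. \tag{4.2}$$

For the second pair, set

$$A_1=\Big\{(y,v,r);\ (y,v)\in A,\ \sum_nn2^n|v_n|\le r\Big\},\qquad B_1=B\times\mathbb R.$$

These sets are closed and convex. On the part of $A_1$ where $r\le r_0$, we have $\|\sum_{n\ge m}v_nz_n\|\le r_0/m$ for every $m$. That part is therefore compact, and $A_1$ is locally compact. The projection of $A_1$ to $\mathbb R^3\times Z$ lies between $A_0$ and $A$, so (4.2) yields

$$(1-t)A_1+tB_1=C_t\times\mathbb R.$$

Hence $A_1+\lambda B_1$ fails to be closed exactly when $\lambda\in\Gamma$. ∎
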